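# Lowering the CVaR confidence level in sampled linear programs: sharp asymptotic limits on the average gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust constraint known only through $N$ samples can be replaced by the sampled constraints, as in the scenario approach. It can also be replaced by a bound on the sample conditional value at risk (CVaR) at a lower confidence level $1-k/N$. Anderson, Xu and Zhang proposed a two-stage procedure of the second kind and supported it numerically. We determine how much it can gain for one homogeneous linear constraint in $n\ge2$ otherwise free variables. Regret is averaged over linear objectives drawn uniformly from the uncertainty set, $k>1$ is fixed, and $N\to\infty$. We assume a bounded, compactly supported density, with the origin interior to the uncertainty set, and their consistent tail condition with exponent $\tau$. The ratio of the two-stage regret to the scenario regret then has upper limit at least an explicit constant $\Lambda_-(n,k,\tau)<1$, and lower limit at most an explicit constant $\Lambda_+(n,k)>1$. The first constant is attained by a distribution on a ball, for every admissible $\tau$. The second is attained by the uniform distribution on a cube. If $n\to\infty$ and $n/k\to r\in(0,\infty)$, the constants tend to $1-r/(e^r-1)$ and $1/(1-e^{-r})$. The proofs use an exact finite-sample identity between sample CVaR and population CVaR at a random confidence level.

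**Mathematics Subject Classification** 90C15 · 60D05 · 52A22

## 1 Introduction

The conditional value at risk (CVaR) of a loss at confidence level $\beta$ is the mean of its worst $1-\beta$ fraction of outcomes [1]. It increases to the worst-case loss as $\beta\to1$, so a CVaR constraint can stand in for a robust constraint. When only a sample is available, the highest level need not be the best one to use, because very few observations then determine the solution.

For this reason Anderson, Xu and Zhang [2] proposed a two-stage procedure. The first stage solves the scenario problem of Calafiore and Campi [3], in which every sampled constraint is enforced. The second stage optimizes again under a sample CVaR constraint at a lower level, with the right-hand side set to the risk of the first solution. In [2] the effect of changing the level is bounded for the population problem, and experiments show that the second stage can help. This leaves open how large the benefit can be.

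We study the question for the loss $g(x,\xi)=x^T\xi$, where $x,\xi\in\mathbb R^n$ and $n\ge2$. Let $Y$ be the convex hull of the support of $\xi$, assumed compact with the origin in its interior, and put $\bar g(x)=\max_{y\in Y}x^Ty$. The robust problem is

$$\mathrm{RO}(c):\qquad v^*(c)=\max_{x\in\mathbb R^n}\{c^Tx:\ \bar g(x)\le1\}.$$

Given independent samples $\xi^1,\dots,\xi^N$, the sample CVaR at level $\beta=1-k/N$ is

$$\hat g_k(x)=\min_{\eta\in\mathbb R}\Big\{\eta+\frac1k\sum_{j=1}^N(x^T\xi^j-\eta)_+\Big\},$$

where $k$ need not be an integer. The corresponding sample problem is

$$\mathrm{SA}(k,c):\qquad \max_{x\in\mathbb R^n}\{c^Tx:\ \hat g_k(x)\le1\}.$$

When its feasible set is bounded, it has a unique solution $\hat x_k(c)$ for almost every $c$. The case $k=1$ is the scenario problem. By homogeneity, the two-stage procedure returns $\hat g_k(\hat x_1(c))\,\hat x_k(c)$.

A solution can always improve its objective by becoming less feasible, so a comparison has to account for both. We use the relative regret

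$$\ell(x,c)=1-\frac{c^Tx}{\bar g(x)\,v^*(c)}.\tag{1}$$

This is the fraction of the optimal value that is lost once $x$ is rescaled to meet the robust constraint exactly. It is unchanged when $x$ is multiplied by a positive number. Our results therefore cover every positive choice of right-hand side in the second stage, including any that depends on the data.

Let $c$ be uniform on $Y$ and independent of the sample, a choice that is invariant under linear changes of variables. Define

$$R_N(k)=\mathbb E\,\ell(\hat x_k(c),c),$$

where the regret counts as $1$ if the feasible set of $\mathrm{SA}(k,c)$ is unbounded. That event has positive probability, so $R_N(1)>0$. The ratio $R_N(k)/R_N(1)$ measures the effect of the second stage.

Our contributions are as follows.

- For fixed $k$, a bounded density and the consistent tail condition of [2], we prove that
$$\limsup_{N\to\infty}\frac{R_N(k)}{R_N(1)}\ \ge\ \Lambda_-(n,k,\tau)\ \ge\ 1-\frac nk\sum_{l\ge1}\Big(1-\frac lk\Big)_+^{n-1}.$$
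We also bound the lower limit from above by a constant $\Lambda_+(n,k)$ (Theorem 2). In particular, a substantial and lasting gain requires $k$ to be at least of the order of $n$.
- Neither constant can be improved (Theorems 3 and 4). The first is the exact limit whenever the CVaR approximation error has exact order $(1-\beta)^{1/\tau}$, in a sense that is uniform over directions. The second is the exact limit for the uniform distribution on a cube, where every fixed $k>1$ eventually increases the regret.
- For every compactly supported density, we express the expected volume and surface area measure of the sample CVaR region through population regions at a random level (Theorem 1). The law of this level depends only on $n$, $k$ and $N$.

Earlier exact results for sampled programs mainly concern feasibility. Campi and Garatti [4] found the law of the violation probability for fully supported scenario programs, and [5, 6] give distribution-free guarantees for empirical CVaR. Upper bounds on errors in optimal values appear in [2, 7]. Zhou and Yuan [8] study the efficiency of portfolio weights computed from spectral risk measures, at levels that stay away from one. We know of no earlier sharp bound on the regret ratio considered here.

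The geometry we use also has a history. CVaR regions are the zonoid trimmed regions of Koshevoy and Mosler [9], and for uniform distributions they are the Ulam floating bodies of [10]. Random convex hulls are compared with floating bodies, by inequalities, in [11, 12]. In one dimension, the expected maximum of a sample is a mixture of CVaRs [13]. Closest to Theorem 1 is the recent preprint [14], which obtains an identity for the expected volume of a random convex hull from the facets of the empirical lift zonotope. We claim no novelty for the case $k=1$ of our volume formula. The regret bounds need all $k$, and the surface area measure as well as the volume.

Section 2 develops the exact identity, Sect. 3 derives the regret bounds, and Sect. 4 shows that they are attained. Proofs are collected in the Appendix.

## 2 Sample CVaR and random confidence levels

### 2.1 CVaR regions

Write $g_\beta(x)=\mathrm{CVaR}_\beta(x^T\xi)$. For $0<\alpha\le1$, let $Z_\alpha\subset Y$ be the compact convex set with support function $g_{1-\alpha}$. By linear programming duality, for $0<k<N$ the function $\hat g_k$ is the support function of the polytope

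$$\hat Z_k=\Big\{\frac1k\sum_{j=1}^N\lambda_j\xi^j:\ 0\le\lambda_j\le1,\ \sum_j\lambda_j=k\Big\}.\tag{2}$$

For a convex body $Z$, let $h_Z$ be its support function and $S(Z,\cdot)$ its surface area measure on the unit sphere. For a polytope, this measure places the area of each facet at its outer unit normal. We use the following classical facts [16, Chaps. 4, 5 and 7].

- **(F1)** The mixed area measure $S(Z_2,\dots,Z_n,\cdot)$ is weakly continuous in the bodies, and equals $S(Z,\cdot)$ when they all equal $Z$. The total mass of $S(Z,\cdot)$ increases with $Z$.
- **(F2)** For a unit vector $e$, the projection of $Z$ onto $e^\perp$ has volume $\frac12\int|u^Te|\,S(Z,du)$.
- **(F3)** The mixed volume $V(Z_1,\dots,Z_n)=\frac1n\int h_{Z_1}(u)\,S(Z_2,\dots,Z_n,du)$ is symmetric and monotone in each body, and $V(Z,\dots,Z)=\operatorname{vol}Z$.
- **(F4)** $V(Y,Z,\dots,Z)^n\ge(\operatorname{vol}Y)(\operatorname{vol}Z)^{n-1}$.

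### 2.2 The effective number of scenarios

Fix $k\ge1$ and an integer $m\ge2$. Cut an interval of length $k$ at $m-1$ independent uniform points, obtaining pieces of lengths $s_1,\dots,s_m$. Define

$$L_m=\sum_{i=1}^m\lceil s_i\rceil,\qquad T_m=\frac{k+m-L_m}{k}.\tag{3}$$

Almost surely $m\le L_m<k+m$ and $0<T_m\le1$. If $k=1$, then $L_m=m$ and $T_m=1$.

Let $q_m(t)$ be the $(m-1)$-dimensional volume of the slice $\{\lambda\in[0,1]^m:\sum_i\lambda_i=t\}$, divided by the volume of the slice at $t=1$. Then $q_m/(m-1)!$ is the density of a sum of $m$ independent uniform variables on $[0,1]$.

**Lemma 1** *The following hold.*

*(i) For $j=0,1,\dots$,*
$$\Pr(L_m=m+j)=\binom{m-1+j}{m-1}\frac{q_m(k-j)}{k^{m-1}}.$$

*(ii) $\mathbb EL_m=m\sum_{l\ge0}(1-l/k)_+^{m-1}$.*

*(iii) $L_m$ and $L_{m+1}$ can be coupled so that $L_{m+1}-L_m\in\{0,1\}$ and*
$$\Pr(L_{m+1}=L_m+1\mid L_m)=L_mT_m/m.$$

For integer $k$, the numbers $q_m(k-j)$ are Eulerian numbers, and the probabilities in (i) are the normalized terms of Worpitzky's identity. Edelsbrunner, Garber and Saghafian [15] interpret these factors as covering numbers and volumes of hypersimplices.

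### 2.3 An exact identity

Let $B_{l,N}$ denote the $l$th smallest of $N$ independent uniform variables on $[0,1]$, so that it has the $\mathrm{Beta}(l,N-l+1)$ distribution. Taking these variables independent of $L_m$, put $A_m=B_{L_m,N}$.

**Theorem 1** *Suppose that $\xi$ has a density with compact support. Let $k\ge1$ and $N\ge k+n+1$.*

*(i) For every continuous function $\psi$ on the unit sphere,*
$$\mathbb E\int\psi(u)\,S(\hat Z_k,du)=\mathbb E\int\psi(u)\,S(Z_{A_n},du).$$

*(ii) $\mathbb E\operatorname{vol}\hat Z_k=\mathbb E\operatorname{vol}Z_{A_{n+1}}$.*

The proof shows what the variables in (3) represent. At a facet normal of $\hat Z_k$, exactly $n$ sample losses are tied at the value at risk. The variable $L_n$ counts these together with the losses above them, and $T_n$ is the share of the CVaR weight carried by the ties.

The two parts of the theorem involve different levels, $A_n$ and $A_{n+1}$. We will see that this difference produces the regret due to sampling.

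## 3 Regret of the two-stage procedure

From now on we impose the following conditions.

**Assumption 1**

(a) $\xi$ has a bounded density with compact support, and $0\in\operatorname{int}Y$.

(b) There are $K,\tau>0$ and $\beta_0\in(0,1)$ such that, for every unit vector $u$,
$$\Pr(u^T\xi>t)\ge K(\bar g(u)-t)^\tau\qquad\text{whenever }\ \mathrm{VaR}_{\beta_0}(u^T\xi)<t<\bar g(u).$$

Here $\mathrm{VaR}_\beta$ denotes the $\beta$-quantile. Part (b) is the consistent tail condition of [2], applied on the unit sphere. By [2, Theorem 1(iii)], it implies

$$\bar g(u)-g_\beta(u)\le K^{-1/\tau}\frac{\tau}{1+\tau}(1-\beta)^{1/\tau}\qquad(\|u\|=1,\ \beta_0<\beta<1).\tag{4}$$

Assumption 1 forces $\tau\ge(n+1)/2$. To see this, let $u$ point to a point of $Y$ farthest from the origin. The cap of $Y$ of depth $s$ in direction $u$ lies in a cap of a ball, so it has probability $O(s^{(n+1)/2})$. We call the values $\tau\ge(n+1)/2$ *admissible*.

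### 3.1 An asymptotic formula for the regret

Rescaling $\xi$ does not change $R_N(k)$, so we normalize $\operatorname{vol}Y=1$. For a convex body $Z\subset Y$, set

$$G(Z)=1-\operatorname{vol}Z,\qquad F(Z)=1-\frac1n\int\bar g(u)\,S(Z,du).$$

By (F3) and (F4),

$$0\le F(Z)\le1-(1-G(Z))^{(n-1)/n}\le G(Z).\tag{5}$$

We abbreviate $G(\alpha)=G(Z_\alpha)$ and $F(\alpha)=F(Z_\alpha)$, and put

$$G_N(l)=\mathbb E\,G(B_{l,N}),\qquad F_N(l)=\mathbb E\,F(B_{l,N}).$$

**Proposition 1** *Under Assumption 1 there are $C_1,C_2>0$ such that*

$$C_1\alpha\le G(\alpha)\le C_2\alpha^{1/\tau}\qquad(0<\alpha\le1).\tag{6}$$

*Moreover, for each fixed $k\ge1$, as $N\to\infty$,*

$$nR_N(k)=(n-1+o(1))\,\mathbb E\,G_N(L_{n+1})-n\,\mathbb E\,F_N(L_n).\tag{7}$$

### 3.2 Bounds on the effect of lowering β

Define

$$\Lambda_-(n,k,\tau)=\mathbb E\Big[T_n\prod_{i=n}^{L_n-1}\Big(1+\frac1{\tau i}\Big)\Big],\qquad \Lambda_+(n,k)=\sum_{l\ge0}\Big(1-\frac lk\Big)_+^n,$$

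where an empty product equals $1$. By Lemma 1(i), the first constant is also an explicit finite sum. The next theorem is our main result.

**Theorem 2** *Suppose that Assumption 1 holds with exponent $\tau$, and fix $k\ge1$. Then*

$$\limsup_{N\to\infty}\frac{R_N(k)}{R_N(1)}\ge\Lambda_-(n,k,\tau),\qquad \liminf_{N\to\infty}\frac{R_N(k)}{R_N(1)}\le\Lambda_+(n,k).$$

*In particular, if the ratio converges, its limit lies in $[\Lambda_-,\Lambda_+]$.*

The theorem needs no smoothness of $Y$ or of the density, and no regular variation of the tails.

The mechanism is easiest to see when $G(\alpha)$ is asymptotically proportional to $\alpha^\theta$ and $F(\alpha)/G(\alpha)\to\kappa$. Put $\gamma_\theta(l)=\Gamma(l+\theta)/\Gamma(l)$. By (7), the regret is then asymptotically proportional to $N^{-\theta}H(k)$, where

$$H(k)=(n-1)\,\mathbb E\gamma_\theta(L_{n+1})-n\kappa\,\mathbb E\gamma_\theta(L_n).\tag{8}$$

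Since $\gamma_\theta(l+1)-\gamma_\theta(l)=\theta\gamma_\theta(l)/l$, Lemma 1(iii) turns this into

$$H(k)=(n-1-n\kappa)\,\mathbb E\gamma_\theta(L_n)+\frac{(n-1)\theta}{n}\,\mathbb E[T_n\gamma_\theta(L_n)].\tag{9}$$

The first term is the bias caused by the difference in shape between $Z_\alpha$ and $Y$. It is nonnegative by (5) and does not decrease with $k$. The second term is the cost of sampling, and the factor $T_n$ is the only source of improvement. In the general case we recover (9) by averaging over $N$ with suitable weights, in the spirit of the Pólya peaks used in regular variation [17].

**Corollary 1** *Let $k\ge1$, let $\tau$ be admissible, and put*

$$\Lambda_0(n,k)=1-\frac nk\sum_{l\ge1}(1-l/k)_+^{n-1}.$$

*(i) We have*
$$1-\frac{n/k}{e^{(n-1)/k}-1}\le\Lambda_0\le\Lambda_-\le e^{k/(n\tau)}\Lambda_0.$$

*(ii) If $k>1$, then $\Lambda_-<1<\Lambda_+$.*

*(iii) If $n\to\infty$ and $n/k\to r\in(0,\infty)$, then, uniformly over admissible $\tau$,*
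$$\Lambda_-\to1-\frac r{e^r-1},\qquad\Lambda_+\to\frac1{1-e^{-r}}.$$

For example, $r/(e^r-1)=1/2$ at $r\approx1.256$. Suppose that $n$ is large enough and $k\le0.79n$. By (i), there is then no distribution satisfying Assumption 1 for which the second stage halves the average regret for all large $N$.

## 4 Sharpness of the bounds

### 4.1 Tails of the same order in every direction

The lower bound is attained whenever the rate in (4) is exact, uniformly over directions.

**Theorem 3** *Suppose that Assumption 1 holds and that, as $\beta\to1$, the functions*
$$(1-\beta)^{-1/\tau}\big(\bar g(u)-g_\beta(u)\big)$$
*converge uniformly on the unit sphere to a positive function. Then for every fixed $k\ge1$,*
$$\lim_{N\to\infty}R_N(k)/R_N(1)=\Lambda_-(n,k,\tau).$$

**Example 1** For admissible $\tau$, let $\xi$ have density proportional to $(1-\|y\|^2)^{\tau-(n+1)/2}$ on the unit ball. This density is bounded. For every unit vector $u$, the density of $u^T\xi$ is proportional to $(1-t^2)^{\tau-1}$. Hence $\Pr(u^T\xi>1-s)\sim Cs^\tau$ as $s\to0$, for a constant $C>0$, and

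$$1-g_\beta(u)\sim\frac\tau{1+\tau}\Big(\frac{1-\beta}{C}\Big)^{1/\tau}.$$

Assumption 1 and the hypothesis of Theorem 3 both hold. Thus $\Lambda_-$ is best possible for every $n\ge2$, $k\ge1$ and admissible $\tau$. By symmetry, the same limit holds in this example for each fixed objective $c\ne0$.

### 4.2 Box uncertainty

The uniform distribution on a cube centred at the origin satisfies Assumption 1 with $\tau=n$. Indeed, a cap of depth $s\le\operatorname{diam}Y$ contains a copy of the cube scaled by $s/\operatorname{diam}Y$.

**Theorem 4** *If $\xi$ is uniform on $[-\frac12,\frac12]^n$, then for every fixed $k\ge1$,*
$$\lim_{N\to\infty}R_N(k)/R_N(1)=\Lambda_+(n,k).$$

Hence $\Lambda_+$ is best possible whenever $\tau\ge n$. We do not claim that it is sharp for smaller $\tau$.

### 4.3 Numerical values

**Example 2** Take $n=2$ and $k=2$. Then $L_2=3$ and $T_2=1/2$ almost surely, so $\Lambda_-=\frac12+\frac1{4\tau}$ and $\Lambda_+=\frac54$. Lowering the level from $1-1/N$ to $1-2/N$ asymptotically multiplies the regret by $2/3$ for the uniform distribution on a disc. For the uniform distribution on a square, it multiplies the regret by $5/4$.

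Table 1 gives the constants for $n=10$. By Corollary 1(i), $\Lambda_0$ is the infimum of $\Lambda_-$ over $\tau$.

**Table 1** Limits on the regret ratio for $n=10$

| $k=N(1-\beta)$ | 2 | 4 | 6 | 10 |
|---|---|---|---|---|
| $\Lambda_0$ | 0.990 | 0.807 | 0.630 | 0.426 |
| $\Lambda_+$ | 1.001 | 1.057 | 1.180 | 1.491 |

The project management experiment in [2] uses the same dimension and range of $k$. However, it has side constraints and triangular marginals, and its first stage uses coordinatewise maxima. Our theorems do not apply to it directly.

## 5 Conclusion

For a single homogeneous linear constraint, with regret averaged over objectives and $k=N(1-\beta)$ fixed, we have found the largest asymptotic gain from lowering the confidence level under Assumption 1. It depends only on $n$, $k$ and the tail exponent, and in high dimension only on $k/n$. No adjustment of the right-hand side can increase it. Whether any gain occurs depends on the distribution: the best case is attained on a ball and the worst on a cube.

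The regret bounds do not cover side constraints, nonlinear losses, or values of $k$ that grow with $N$. Apart from symmetric cases such as Example 1, they make no assertion about an individual objective. Theorem 1 holds for all $k\le N-n-1$, so it may also be useful when the confidence level is held fixed.

## Appendix

**Proof of Lemma 1** The vector $s=(s_1,\dots,s_m)$ is uniform on $\{s\ge0:\sum_i s_i=k\}$. This simplex has $k^{m-1}$ times the volume of the unit simplex. Write $s_i=z_i+\phi_i$, where $z_i$ is a nonnegative integer and, almost surely, $0<\phi_i<1$. Then $L_m=m+\sum_i z_i$.

Part (i). There are $\binom{m-1+j}{m-1}$ vectors $z$ with $\sum_i z_i=j$. For each, $\phi$ ranges over a slice of the unit cube of relative volume $q_m(k-j)$.

Part (ii). We have $\mathbb E\lceil s_i\rceil=\sum_{l\ge0}\Pr(s_i>l)$ and $\Pr(s_i>l)=(1-l/k)_+^{m-1}$.

Part (iii). Add one more independent uniform cut. Suppose that it falls in piece $i$, at distance $y$ from the left end. Outside a null set,
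$$\lceil y\rceil+\lceil s_i-y\rceil-\lceil s_i\rceil$$
equals $1$ if the fractional part of $y$ is less than $\phi_i$, and equals $0$ otherwise. The values of $y$ that give $1$ have total length $(z_i+1)\phi_i$.

Given $z$, the $\phi_i$ are exchangeable and sum to $kT_m$, so each has mean $kT_m/m$. The conditional probability of an increase is therefore
$$\frac1k\sum_i(z_i+1)\frac{kT_m}{m}=\frac{L_mT_m}{m}.\qquad\square$$

**Proof of Theorem 1** Steps 1 to 3 apply to all $N\ge n+1$ and $0<k<N$.

*Step 1: the facets of $\hat Z_k$.* Almost surely, any $n+1$ sample points are affinely independent, and $\hat Z_k$ is full-dimensional. Fix a unit vector $u$, and let $t$ be the $\lceil k\rceil$th largest of the numbers $u^T\xi^i$. Suppose that $j$ of these numbers exceed $t$.

The weights in (2) that maximize $u^Ty$ over $y\in\hat Z_k$ equal $1$ above the hyperplane $\{u^Ty=t\}$ and $0$ below it. On the hyperplane, they take any values in $[0,1]$ with sum $k-j$. The resulting face is a facet exactly when the hyperplane contains $n$ sample points and $0<k-j<n$. Conversely, every oriented hyperplane with these two properties gives a facet.

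For an $n$-element index set $I$, let $\Delta_I$ be the $(n-1)$-dimensional volume of $\operatorname{conv}\{\xi^i:i\in I\}$. Let $\pm u_I$ be its unit normals, and let $j_I^\pm$ count the sample points strictly on the corresponding sides. Injective affine maps preserve ratios of volumes, so the associated facet of $k\hat Z_k$ has area $\Delta_Iq_n(k-j_I^\pm)$. Since $q_n$ vanishes outside $(0,n)$,

$$k^{n-1}\int\psi(u)\,S(\hat Z_k,du)=\sum_{|I|=n}\sum_\pm\Delta_I\,\psi(\pm u_I)\,q_n(k-j_I^\pm).\tag{10}$$

*Step 2: taking expectations.* Take $I=\{1,\dots,n\}$. Let $\alpha^\pm$ be the probabilities, under the law of $\xi$, of the two open half-spaces determined by $\xi^1,\dots,\xi^n$. Define a finite signed measure $\nu$ on $[0,1]$ by

$$\int\chi\,d\nu=\mathbb E\sum_\pm\Delta_I\,\psi(\pm u_I)\,\chi(\alpha^\pm).$$

This measure depends on neither $N$ nor $k$. Given the first $n$ points, $j_I^\pm$ is binomial with parameters $N-n$ and $\alpha^\pm$. Thus (10) yields

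$$k^{n-1}\,\mathbb E\int\psi(u)\,S(\hat Z_k,du)=\binom Nn\int\sum_{j=0}^{N-n}q_n(k-j)\binom{N-n}j\alpha^j(1-\alpha)^{N-n-j}\,\nu(d\alpha).\tag{11}$$

*Step 3: identifying $\nu$.* Put $\Psi(\alpha)=\int\psi(u)\,S(Z_\alpha,du)$, and let $\chi$ be continuous on $[0,1]$. Multiply (11) by $N^{-n}\chi(k/N)$ and integrate over $0<k<N$. The left side becomes

$$\int_0^1\chi(\alpha)\,\alpha^{n-1}\,\mathbb E\int\psi(u)\,S(\hat Z_{N\alpha},du)\,d\alpha.$$

Fix $\alpha\in(0,1)$. For unit vectors $u$, the minimum defining $\hat g_{N\alpha}(u)$ can be restricted to a fixed bounded interval of $\eta$. By the uniform law of large numbers, $\hat g_{N\alpha}\to g_{1-\alpha}$ uniformly on the sphere, almost surely. Equivalently, $\hat Z_{N\alpha}\to Z_\alpha$. All these bodies lie in $Y$, so by (F1) and dominated convergence the left side tends to $\int_0^1\chi(\alpha)\alpha^{n-1}\Psi(\alpha)\,d\alpha$.

On the right side, $q_n(\cdot-j)$ is supported on $[j,j+n]\subset[0,N]$ and has integral $(n-1)!$. Also $N^{-n}\binom Nn\to1/n!$. By the law of large numbers for the binomial distribution, the right side tends to $\frac1n\int\chi\,d\nu$. Hence

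$$\nu(d\alpha)=n\alpha^{n-1}\Psi(\alpha)\,d\alpha.$$

*Step 4: part (i).* Substitute this expression into (11), and use

$$n\binom Nn\binom{N-n}j=\binom{n-1+j}{n-1}\frac{N!}{(n+j-1)!\,(N-n-j)!}.$$

The last fraction is the normalizing constant of the density of $B_{n+j,N}$. Therefore

$$\mathbb E\int\psi(u)\,S(\hat Z_k,du)=\sum_j\binom{n-1+j}{n-1}\frac{q_n(k-j)}{k^{n-1}}\,\mathbb E\Psi(B_{n+j,N}).$$

By Lemma 1(i), this equals $\mathbb E\Psi(A_n)$.

*Step 5: part (ii).* Append to $\xi$ an independent uniform coordinate. The sample and population regions of the enlarged vector project onto those of $\xi$, as one sees by restricting their support functions. Apply part (i) in $\mathbb R^{n+1}$ with $\psi(u)=|u_{n+1}|/2$. Step 4 requires only that $L_{n+1}\le N$, which holds. Now (F2) gives the result. $\square$

**Proof of Proposition 1**

*Step 1: the bounds (6).* On the unit sphere, $\bar g$ is bounded above and below by positive constants. By (4), there is a constant $C$ with $Z_\alpha\supset(1-C\alpha^{1/\tau})Y$ for small $\alpha$. Since $G\le1$, this gives the upper bound.

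The variables $u^T\xi$, for $\|u\|=1$, have densities bounded by a common constant $M$. Hence $\bar g(u)-\mathrm{VaR}_{1-s}(u^T\xi)\ge s/M$. Averaging over $0<s<\alpha$ gives $\bar g(u)-g_{1-\alpha}(u)\ge\alpha/(2M)$. Thus $Z_\alpha\subset(1-C_1\alpha)Y$ for some $C_1\in(0,1)$, which gives the lower bound.

*Step 2: a deterministic estimate.* Let $0<\delta\le1/2$, and let $Z$ be a polytope with $(1-\delta)Y\subset Z\subset Y$. Consider the problem $\max\{c^Tx:h_Z(x)\le1\}$. Its value is $v_Z(c)=\min\{t\ge0:c\in tZ\}$. For almost every $c$, the ray through $c$ meets the relative interior of a facet of $Z$. If $u$ is the outer unit normal of that facet, the unique solution is $x_Z(c)=u/h_Z(u)$.

Put $\sigma(c)=v^*(c)/v_Z(c)$ and $\omega(c)=\bar g(x_Z(c))$. Both are constant along rays, and

$$1-\delta\le\sigma\le1,\qquad1\le\omega\le1+2\delta,\qquad\ell(x_Z(c),c)=1-\frac1{\sigma\omega}.$$

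The function $\sigma$ is the ratio of the radial functions of $Z$ and $Y$. Polar coordinates therefore give $\int_Y\sigma^nf\,dc=\int_Zf\,dc$ for every bounded measurable $f$ that is constant along rays. The cone over a facet of area $a$ and normal $u$ has volume $a\,h_Z(u)/n$, so $\int_Z\omega\,dc=1-F(Z)$. Consequently

$$\int_Y(1-\sigma^n)\,dc=G(Z),\qquad\int_Y\sigma^n(\omega-1)\,dc=G(Z)-F(Z).\tag{12}$$

The functions $n(1-1/(\sigma\omega))$ and $n\sigma^n(\omega-1)-(1-\sigma^n)$ have the same value and gradient at $(\sigma,\omega)=(1,1)$. On $[\frac12,1]\times[1,2]$, their difference is at most a constant times $(1-\sigma)^2+(\omega-1)^2$ in absolute value. In our range, this is at most a constant times

$$\delta\big[(1-\sigma^n)+\sigma^n(\omega-1)\big].$$

Integrating, and using (12) and $F(Z)\ge0$, we obtain

$$\Big|\,n\int_Y\ell(x_Z(c),c)\,dc-(n-1)G(Z)+nF(Z)\Big|\le C'\delta\,G(Z),\tag{13}$$

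where $C'$ depends only on $n$.

*Step 3: application to the sample.* Fix $\delta$, and let $\varepsilon=\frac\delta2\min_{\|u\|=1}\bar g(u)$. Cover the support of $\xi$ by finitely many balls of radius $\varepsilon$ centred in the support. Each ball has positive probability. Except on an event of probability exponentially small in $N$, each contains at least $\lceil k\rceil$ sample points.

The average of $\lceil k\rceil$ such points lies in the ball and, by (2), in $\hat Z_k$. Then $\hat g_k\ge\bar g-2\varepsilon\ge(1-\delta)\bar g$ on the sphere, so (13) applies to $\hat Z_k$. On the exceptional event, the left side of (13) is bounded, with the regret counted as $1$ where necessary.

Theorem 1, with $\psi=\bar g$ in part (i), gives

$$\mathbb E\,G(\hat Z_k)=\mathbb E\,G_N(L_{n+1}),\qquad\mathbb E\,F(\hat Z_k)=\mathbb E\,F_N(L_n).$$

By (6), the first quantity is at least $C_1/(N+1)$, so the exceptional event is negligible in comparison. Taking expectations in (13), and letting first $N\to\infty$ and then $\delta\to0$, proves (7). $\square$

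The next lemma supplies the weights needed for Theorem 2.

**Lemma 2** *Under Assumption 1, there are $\theta\in[1/\tau,1]$, $\kappa\in[0,(n-1)/n]$ and weights $w_{i,N}\ge0$ with the following properties as $i\to\infty$. For each fixed $N$ we have $w_{i,N}\to0$, and for each fixed $l\ge1$,*

$$\sum_{N\ge l}w_{i,N}G_N(l)\to\gamma_\theta(l),\qquad\sum_{N\ge l}w_{i,N}F_N(l)\to\kappa\gamma_\theta(l).$$

**Proof** Let

$$\theta=\sup\Big\{s:\int_0^1G(\alpha)\alpha^{-s-1}\,d\alpha<\infty\Big\}.$$

By (6), $1/\tau\le\theta\le1$. For $i\ge1$, put $\varepsilon_i=\theta/(i+1)$ and

$$W_i(t)=\min\{t^{\theta+\varepsilon_i},\,M_it^{\theta-\varepsilon_i}\},\qquad I_i=\int_0^1G(\alpha)W_i(1/\alpha)\frac{d\alpha}\alpha.$$

By the definition of $\theta$, the integral $I_i$ is finite for each $M_i>0$ and tends to infinity with $M_i$. Choose $M_i$ so that $I_i\ge i$, and define

$$w_{i,N}=\frac{W_i(N)}{NI_i},\qquad\mu_i(d\alpha)=\frac{G(\alpha)W_i(1/\alpha)}{\alpha I_i}\,d\alpha.$$

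Since $W_i(t)\le t^2$ for $t\ge1$, we have $w_{i,N}\to0$. For the same reason, the probability measures $\mu_i$ satisfy $\mu_i([\delta,1])\to0$ for every $\delta>0$.

Pass to a subsequence along which $\int(F/G)\,d\mu_i$ converges, and call the limit $\kappa$. By (5) and (6), $\limsup_{\alpha\to0}F(\alpha)/G(\alpha)\le(n-1)/n$. Hence $0\le\kappa\le(n-1)/n$.

Let $Q_\alpha$ be the time of the $l$th success in independent trials with success probability $\alpha$. The density of $B_{l,N}$ at $\alpha$ equals $(N/\alpha)\Pr(Q_\alpha=N)$. For $f=G$ or $f=F$, Tonelli's theorem therefore gives

$$\sum_{N\ge l}w_{i,N}\,\mathbb Ef(B_{l,N})=\int\frac{f(\alpha)}{G(\alpha)}\,\rho_i(\alpha)\,\mu_i(d\alpha),\qquad\rho_i(\alpha)=\frac{\mathbb EW_i(Q_\alpha)}{W_i(1/\alpha)}.\tag{14}$$

As a function of $\log t$, $\log W_i(t)$ has slopes between $\theta-\varepsilon_i$ and $\theta+\varepsilon_i$. Writing $X_\alpha=\alpha Q_\alpha$, we deduce that

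$$\big|\rho_i(\alpha)-\mathbb EX_\alpha^\theta\big|\le\mathbb E\big|X_\alpha^{\theta+\varepsilon_i}-X_\alpha^{\theta-\varepsilon_i}\big|.$$

The right side tends to zero uniformly in $\alpha$, because $\mathbb EX_\alpha^2\le l(l+1)$ and

$$\sup_{z>0}\frac{|z^{\theta+\varepsilon_i}-z^{\theta-\varepsilon_i}|}{1+z^2}\to0.$$

As $\alpha\to0$, $X_\alpha$ converges in distribution to a gamma variable with shape $l$ and scale $1$. The bound on second moments shows that $\mathbb EX_\alpha^\theta$ is bounded and tends to $\gamma_\theta(l)$. Since $0\le f/G\le1$ and $\mu_i$ concentrates at zero, (14) gives both limits. $\square$

**Proof of Theorem 2** Take $\theta$, $\kappa$ and the weights from Lemma 2, and define $H$ by (8). Multiply (7) by $w_{i,N}$ and sum over $N\ge k+n+1$. Any fixed finite set of terms contributes zero in the limit, and the sums $\sum_Nw_{i,N}G_N(l)$ stay bounded. The $o(1)$ term is therefore negligible. As $L_n$ and $L_{n+1}$ take finitely many values,

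$$\sum_Nw_{i,N}\,nR_N(k)\to H(k),\qquad\sum_Nw_{i,N}\,nR_N(1)\to H(1).$$

Put $a=n-1-n\kappa\in[0,n-1]$ and $b=(n-1)\theta/n>0$. By (9), $H(1)=(a+b)\gamma_\theta(n)>0$.

If $R_N(k)\le\rho R_N(1)$ for all large $N$, the limits above give $H(k)\le\rho H(1)$. The same holds with both inequalities reversed. Hence

$$\liminf_{N\to\infty}\frac{R_N(k)}{R_N(1)}\le\frac{H(k)}{H(1)}\le\limsup_{N\to\infty}\frac{R_N(k)}{R_N(1)}.\tag{15}$$

Again by (9),

$$\frac{H(k)}{H(1)}=\mathbb E\Big[\frac{a+bT_n}{a+b}\cdot\frac{\gamma_\theta(L_n)}{\gamma_\theta(n)}\Big].$$

Because $T_n\le1$, this expression is nondecreasing in $a$. We evaluate it at $a=0$ directly, and at $a=n-1$ by using (8) with $\kappa=0$. This gives

$$\frac{\mathbb E[T_n\gamma_\theta(L_n)]}{\gamma_\theta(n)}\le\frac{H(k)}{H(1)}\le\frac{\mathbb E\gamma_\theta(L_{n+1})}{\gamma_\theta(n+1)}.\tag{16}$$

For $l\ge m$, the ratio $\gamma_\theta(l)/\gamma_\theta(m)=\prod_{i=m}^{l-1}(1+\theta/i)$ is nondecreasing in $\theta$. Since $\theta\ge1/\tau$, the left side of (16) is at least $\Lambda_-$. Since $\theta\le1$, the right side is at most $\mathbb EL_{n+1}/(n+1)$, which equals $\Lambda_+$ by Lemma 1(ii). Combining these bounds with (15) proves the theorem. $\square$

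**Proof of Corollary 1** By Lemma 1(ii), $\mathbb ET_n=\Lambda_0$. The product in the definition of $\Lambda_-$ has fewer than $k$ factors, each between $1$ and $e^{1/(n\tau)}$. Together with $(1-l/k)_+^{n-1}\le e^{-l(n-1)/k}$, this proves (i).

If $k>1$, then $\Lambda_+>1$ and $\Pr(L_n>n)>0$. As $\tau>1$,

$$\Lambda_-<\mathbb E\Big[T_n\prod_{i=n}^{L_n-1}\Big(1+\frac1i\Big)\Big]=\mathbb E[T_nL_n/n].$$

By Lemma 1(iii), the last expression is a probability, which proves (ii).

In (iii), $k/(n\tau)\le2k/(n(n+1))\to0$. The limits follow from (i) and dominated convergence in the series for $\Lambda_0$ and $\Lambda_+$. $\square$

**Proof of Theorem 3** Put $\theta=1/\tau$, and let $\varphi$ be the limit function in the hypothesis. It is continuous and positive. Let $V_i(\alpha)$ be the mixed volume of $i$ copies of $Y$ and $n-i$ copies of $Z_\alpha$. By (F3),

$$V_{i+1}(\alpha)-V_i(\alpha)=\frac1n\int(\bar g-g_{1-\alpha})\,dS_{i,\alpha}\qquad(0\le i<n),$$

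where $S_{i,\alpha}$ is the mixed area measure of $i$ copies of $Y$ and $n-1-i$ copies of $Z_\alpha$. By (F1), this measure converges weakly to $S(Y,\cdot)$ as $\alpha\to0$. Each difference is therefore asymptotic to $D\alpha^\theta/n$, where $D=\int\varphi(u)\,S(Y,du)>0$. Since $G=V_n-V_0$ and $F=V_n-V_1$,

$$G(\alpha)\sim D\alpha^\theta,\qquad F(\alpha)\sim\frac{n-1}nD\alpha^\theta.$$

For fixed $l$,

$$\mathbb EB_{l,N}^\theta=\gamma_\theta(l)\frac{\Gamma(N+1)}{\Gamma(N+1+\theta)}\sim\gamma_\theta(l)N^{-\theta},$$

and $\Pr(B_{l,N}>\delta)$ is exponentially small for each $\delta>0$. Hence $N^\theta G_N(l)\to D\gamma_\theta(l)$ and $N^\theta F_N(l)\to\frac{n-1}nD\gamma_\theta(l)$.

By (7), $nN^\theta R_N(k)\to DH(k)$, with $\kappa=(n-1)/n$ in (8). The first term of (9) then vanishes, and $H(k)/H(1)=\Lambda_-$. $\square$

**Proof of Theorem 4** We indicate the dimension by a superscript. Here $\bar g(u)=\frac12\sum_i|u_i|$, and each coordinate projection of $Z_\alpha$ is the corresponding region for the $(n-1)$-dimensional cube. By (F2),

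$$F^{(n)}(\alpha)=G^{(n-1)}(\alpha).\tag{17}$$

We use the following theorem of Bárány and Buchta [18]. For $N$ independent uniform points in a polytope of volume one in $\mathbb R^n$, the expected volume missed by their convex hull is asymptotic to a positive constant times $N^{-1}(\log N)^{n-1}$. Let $D_n$ be this constant for the cube. Theorem 1(ii) with $k=1$ gives the case $l=n+1$ of

$$G_N^{(n)}(l)\sim\frac l{n+1}\,D_n\frac{(\log N)^{n-1}}N\qquad(l\ge n+1).\tag{18}$$

We prove the remaining cases by induction on $l$. Put

$$m_p(l)=\int_0^1G^{(n)}(\alpha)\,\alpha^{l-1}(1-\alpha)^p\,d\alpha,$$

so that $G_N^{(n)}(l)=l\binom Nl m_{N-l}(l)$. If (18) holds for $l$, then $m_p(l)\sim Cp^{-l-1}(\log p)^{n-1}$ for some $C>0$.

The difference $m_p(l)-m_{p+1}(l)=m_p(l+1)$ is nonincreasing in $p$. So for $\rho>1$ and large $p$,

$$\frac{m_p(l)-m_{\lfloor\rho p\rfloor}(l)}{\lfloor\rho p\rfloor-p}\le m_p(l+1)\le\frac{m_{\lfloor p/\rho\rfloor}(l)-m_p(l)}{p-\lfloor p/\rho\rfloor}.$$

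Letting $p\to\infty$ and then $\rho\downarrow1$ gives $m_p(l+1)\sim(l+1)m_p(l)/p$. Thus $G_N^{(n)}(l+1)/G_N^{(n)}(l)\to(l+1)/l$, which completes the induction. Formula (18) also holds in dimension one, with $D_1=2$, because $G^{(1)}(\alpha)=\alpha$.

By (17) and (18), $F_N^{(n)}(l)=O(N^{-1}(\log N)^{n-2})$ for each $l\ge n$. The second term in (7) is therefore negligible, and

$$nR_N(k)\sim(n-1)\,\frac{\mathbb EL_{n+1}}{n+1}\,D_n\frac{(\log N)^{n-1}}N.$$

Dividing by the same formula for $k=1$ gives the limit $\mathbb EL_{n+1}/(n+1)=\Lambda_+$. $\square$
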